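\documentclass[letterpaper,12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\claim}[1]{\par\medskip\noindent\textbf{Claim #1:}}
\newcommand{\claimproof}{\par\smallskip\noindent\textit{Proof of claim.} }
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}

\begin{document}

\title[Identifying Networks among All Tree Mixtures]{Identifying Normal and
Galled Tree-Child Networks among All Tree Mixtures under Generic GTR Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the Jukes-Cantor model, the site-pattern distribution of a 3-leaf triangle
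network determines neither its branch lengths nor, on an open set of parameters,
its hybrid node. We show that the general time-reversible (GTR) model behaves
very differently. We consider binary networks with an outgroup, one rate matrix
on all edges, and no coalescence. Take almost any GTR matrix on at least four
states, and any normal or galled tree-child network, of any level and with any
parameter values. Then every mixture of metric trees with the same rate matrix
and the same site-pattern distribution consists only of trees that the network
displays, with the same branch lengths. The competing mixture may have infinitely
many components. For generic branch lengths its weights are determined as well.
For normal networks, one linear inequality in the 3-taxon marginals singles out
the displayed trees. It follows that within these classes the rate matrix,
topology, branch lengths and inheritance probabilities are identifiable at every
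parameter value, up to two moves that even gene trees cannot detect: sliding a
hybrid node and flipping a clock-like triangle. The results for galled tree-child
networks also hold under the HKY model with a transition bias and unequal purine
frequencies.
\end{abstract}

\maketitle

\section{Introduction}

In a network model of sequence evolution without coalescence, each site evolves
along one of the trees displayed by the network. The distribution of these trees,
with their branch lengths, is therefore the most that any data could reveal
\citep{pardi}. For some classes it reveals a great deal. A \emph{normal} network,
for example, is determined by its displayed trees \citep{willson10,willson11}.
The trees are not observed, however. Site-pattern frequencies average over them,
and mixtures of trees can imitate one another \citep{matsen,stefankovic}. The
question is how much survives this averaging.

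Most known answers concern networks of low level. For group-based models,
triangle-free level-1 networks are generically identifiable
\citep{grosslong,gross21}, and \citet{englander} reach a class of level-2
networks under the Jukes-Cantor model. \citet{brits} prove that under the
Jukes-Cantor and Kimura models level-1 topologies are identifiable at all
non-degenerate parameter values, apart from the placement of the hybrid node in
each triangle. They remark that no such result was known to them for the general
time-reversible (GTR) model. \citet{casanellas} obtain a weak form of generic
identifiability for level-1 networks under the standard equivariant models, again
apart from the hybrid nodes of triangles. With a coalescent process,
\citet{abr22} recover ultrametric level-1 topologies, up to small cycles, from
logDet distances. \citet{aabr} treat galled tree-child networks of any level,
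using gene tree quartets as data and excluding short cycles. Each of these
identifiability theorems compares the true network with other networks from a
restricted class.

Triangles are the simplest case in which averaging loses information.
\citet{currie} described the 3-leaf Jukes-Cantor triangle models by inequalities.
They found that the branch lengths of the displayed trees are never identifiable,
and that the hybrid node ceases to be identifiable once the hybridization passes
a threshold age. They asked whether richer substitution models might do better.
The following example suggests that they do.

\begin{example}\label{ex:intro}
Take the network of \citet[Example~1.1]{currie}. Leaf 1 is a hybrid that inherits
equally from the lineages of leaves 2 and 3 along edges of length zero. The two
parents are at distance $\ell$, and all three pendant edges have length $s$. Under
the Jukes-Cantor model, leaf 1 can be recognized as the hybrid only when $s$ is
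below a threshold depending on $\ell$.

Suppose instead that the rate matrix has eigenvalues $-\lambda$ and $-\mu$ with
$0<\lambda<\mu$. If $D$ is the distance between two leaves in the random
displayed tree, their joint distribution determines
\[
  \tfrac1\mu\log\E e^{-\mu D}-\tfrac1\lambda\log\E e^{-\lambda D}.
\]
For leaves 2 and 3 the distance is constant, and this quantity is zero. For
either pair containing leaf 1 it equals
\[
  \tfrac1\mu\log\tfrac{1+e^{-\mu\ell}}2-\tfrac1\lambda\log\tfrac{1+e^{-\lambda\ell}}2>0,
\]
whatever the value of $s$. The threshold has disappeared.
\end{example}

Two eigenvalues thus allow site patterns to certify that a length is constant.
Our main observation is that with three eigenvalues, and eigenvectors in general
position, they can certify an \emph{alternative}: in every tree of the mixture,
either this length equals $a$ or that length equals $a'$. A hybrid node is an
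alternative of this kind.

We use this to prove a form of identifiability in which the competitor is an
arbitrary mixture of trees. Throughout, networks are binary and have an outgroup,
and one rate matrix $Q$ acts on all edges. For almost every GTR matrix on four or
more states and every normal network $\N$, we construct a linear form in the
3-taxon marginals that is nonnegative on every metric tree and vanishes exactly on
the trees displayed by $\N$ (Theorem~\ref{thm:certificate}). Hence no mixture that
uses any other tree reproduces the site patterns of $\N$ under $Q$, whether it
comes from a more complicated network, from rate variation or from a coalescent
process. The same conclusion holds for all galled tree-child networks, triangles
included, under a weaker condition on $Q$ (Theorem~\ref{thm:rigid}). Within these
classes the network and all its numerical parameters are then identifiable, up to
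two moves that preserve the distribution of displayed trees
(Theorem~\ref{thm:identifiable}). There is no condition on the level or on the
sizes of cycles. We note that the results above for Kimura and equivariant models
allow a separate matrix on each edge, so they are not special cases of ours.

Several ingredients are borrowed. The use of triple products of eigenvectors
comes from \citet{aar}, and the value of two distinct eigenvalues for pairwise
comparisons was pointed out by \citet{wususko}. Locating the support of a measure
by a nonnegative function with zero integral is classical in moment problems
\citep{karlin}. Linear inequalities that separate tree topologies under mixtures
were studied by \citet{stefankovic}.

The paper is organized as follows. \textit{Materials and Methods} introduces the
models, the network classes and the spectral coordinates. In \textit{Results} we
identify the rate matrix, settle the 3-leaf triangle problem for every reversible
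rate matrix, and state the theorems for general networks, followed by their
implications for inference. The longer proofs are in the appendices.

\section{Materials and Methods}

\subsection{Phylogenetic Tree Models and Their Mixtures}

A \emph{rate matrix} $Q$ is the generator of an irreducible Markov chain on
$\kappa\ge2$ states that is reversible with respect to its stationary distribution
$\pi$. We scale it to have one expected substitution per unit time.

A \emph{metric tree} on a finite set of taxa $\X$ is a tree with nonnegative edge
lengths whose leaves are labeled by $\X$. We identify two metric trees if they
induce the same distances $D(x,y)$ between taxa, and we write $T|Y$ for the
subtree of $T$ spanned by $Y\subseteq\X$. Running the stationary chain on $T$,
with transition matrix $e^{tQ}$ on an edge of length $t$, assigns a random state
$X_v$ to each point $v$. The \emph{site-pattern distribution} $p_T$ is the law of
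$(X_x)_{x\in\X}$.

A \emph{tree mixture} is any Borel probability measure $\nu$ on metric trees on
$\X$. Its site-pattern distribution is
\[
  p(Q,\nu)=\int p_T\,d\nu(T).
\]
Network models, variation of rates across sites, and gene tree distributions
under the multispecies coalescent all give tree mixtures.

\subsection{Phylogenetic Network Models}\label{sec:networks}

A \emph{network} $\N$ on $\X$ is a finite directed acyclic graph without parallel
edges. It has a unique source $o\in\X$, of out-degree one. Its sinks, or
\emph{leaves}, are the other taxa and have in-degree one. Every other node is a
\emph{tree node}, with one parent and two children, or a \emph{hybrid node}, with
two parents and one child. The taxon $o$ is the \emph{outgroup}; by reversibility
we lose nothing by placing the root there. Edges into hybrid nodes are
\emph{hybrid edges} and have length $\ell(e)\ge0$. All other edges have positive
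length. The two edges into a hybrid node $r$ carry inheritance probabilities
$\delta_r$ and $1-\delta_r$, where $0<\delta_r<1$.

A \emph{switching} $\sigma$ retains one edge into each hybrid node, together with
all non-hybrid edges. The taxa then span a metric tree $T_\sigma$, which $\N$
\emph{displays}. We write $\T(\N)$ for the set of displayed metric trees.
Independent choices at the hybrid nodes define a tree mixture $\nu_\N$ with
support $\T(\N)$, and the network's site-pattern distribution is $p(Q,\nu_\N)$.

A \emph{tree path} is a directed path with no hybrid edge. Deleting the hybrid
edges leaves a forest, whose trees are the \emph{components} of $\N$. We write $d$
for distance within a component. We number the components $C_0,\dots,C_m$ so that
$o\in C_0$ and, for $i\ge1$, the top node of $C_i$ is a hybrid node $r_i$ whose
parents $b_i,c_i$ lie in earlier components. Let $\X_i$ be the set of taxa in
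$C_i$, and put $Y_i=\X_0\cup\dots\cup\X_i$.

A network is \emph{tree-child} if every node other than a leaf has a child that is
not a hybrid node \citep{cardona}. Such networks have the following properties.
\begin{enumerate}
\item[(T1)] Every node has a tree path to a leaf. Each parent of a hybrid node is
a tree node whose other child is not a hybrid node.
\item[(T2)] Every tree node has at least two leaves below it.
\item[(T3)] The tree $T_\sigma|Y_{i-1}$ consists of $C_0,\dots,C_{i-1}$ and the
retained edges between them. In it, $b_i$ and $c_i$ are distinct points of degree
two.
\item[(T4)] Distinct switchings give distinct metric trees.
\end{enumerate}
Property (T1) is immediate and implies (T3). For (T2), tree paths from the two
children cannot meet, because a node entered by a non-hybrid edge has only one
parent. For (T4), take the first $r_i$ at which two switchings differ. By (T3) the
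taxa in $\X_i$ then join the same tree on $Y_{i-1}$ at different points.

Let $r$ be a hybrid node with parents $b$ and $c$. The edge $(b,r)$ is a
\emph{shortcut} if $b$ is an ancestor of $c$. A tree-child network is
\emph{normal} if it has no shortcut, and \emph{galled} if the two parents of each
hybrid node lie in one component. Both classes contain networks of arbitrarily
high level, and every level-1 network is galled and tree-child. We call a
tree-child network \emph{almost normal} if every shortcut $(b,r)$ satisfies
\begin{enumerate}
\item[(i)] there is a tree path from $b$ to the other parent $c$ of $r$, and
\item[(ii)] $b\in C_0$ or $\ell(b,r)\ne\ell(c,r)$.
\end{enumerate}
Every normal network is almost normal. So is every galled tree-child network
whose edge lengths are generic or obey a molecular clock.

Two moves on a tree-child network leave $\nu_\N$ unchanged. \emph{Sliding} a
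hybrid node adds a constant to the length of its outgoing edge and subtracts it
from both incoming edges \citep{pardi}. By sliding we can reach a unique
\emph{standard form}, in which every hybrid node has an incoming edge of length
zero.

The second move concerns triangles. A triangle consists of edges $(c,b)$, $(b,r)$
and $(c,r)$, where $b$ and $c$ are tree nodes, and distinct triangles are
disjoint. The triangle is \emph{clock-like} if
\[
  \ell(c,r)=\ell(c,b)+\ell(b,r).
\]
In standard form a clock-like triangle has $\ell(b,r)=0$. To \emph{flip} it, we
reverse the edge $(b,r)$ and keep its inheritance probability $\delta$, so that
$b$ becomes the hybrid node. Both before and after the flip, the two lineages
below the triangle join at distance $\ell(c,b)$ from $c$ with probability
$\delta$, and otherwise at $c$. The result is again tree-child and in standard
form.

\subsection{The Spectral Coordinates}

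For a function $f$ on the states, write $\langle f\rangle=\sum_s\pi_sf(s)$. The
operator $-Q$ is self-adjoint for the inner product $\langle fg\rangle$. Its
eigenvalues are nonnegative, and its kernel consists of the constants. Let
$V_\lambda$ denote its eigenspaces. We call $Q$ \emph{equal-input} if $-Q$ has
only one positive eigenvalue. For DNA these are the Jukes-Cantor and F81 matrices.

Three taxa $x,y,z$ span a star in any metric tree. Its center is their
\emph{median}, and its \emph{legs} have lengths $U_x,U_y,U_z$, where for instance
$2U_x=D(x,y)+D(x,z)-D(y,z)$. Conditioning on the state at the median shows that,
for $f\in V_\alpha$, $g\in V_\beta$ and $h\in V_\gamma$,
\begin{equation}\label{eq:triple}
  \E\big[f(X_x)g(X_y)h(X_z)\mid T\big]
  =\langle fgh\rangle\,e^{-\alpha U_x-\beta U_y-\gamma U_z}.
\end{equation}
Similarly,
\begin{equation}\label{eq:pair}
  \E\big[f(X_x)f(X_y)\mid T\big]=\langle f^2\rangle\,e^{-\alpha D(x,y)}.
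\end{equation}
The left-hand sides are linear forms in $p_T$. They play the role that the Fourier
coordinates play for group-based models.

We will use two conditions on the rate matrix.
\begin{itemize}
\item $Q$ is \emph{regular} if $-Q$ has eigenvectors $u_1,u_2,u_3$ with eigenvalues
$0<\lambda_1<\lambda_2<\lambda_3$ such that $\langle u_iu_ju_k\rangle\ne0$ for all
$i,j,k\in\{1,2,3\}$.
\item $Q$ is \emph{ample} if for some $\alpha>0$ and $f\in V_\alpha$ the set
\[
  B_f=\{\beta-\gamma:\ \langle fgh\rangle\neq0\text{ for some }g\in V_\beta,\ h\in V_\gamma\}
\]
has at least five elements.
\end{itemize}

\begin{lemma}\label{lem:regular}
For $\kappa\ge4$ and every positive $\pi$, almost every rate matrix with stationary
distribution $\pi$ is regular. Every regular matrix is ample. An HKY or TN93
matrix is ample if $\pi_{\mathtt A}\neq\pi_{\mathtt G}$ and the exchangeability of
$\mathtt A$ and $\mathtt G$ exceeds that of transversions.
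\end{lemma}

The proof is in Appendix~\ref{app:generic}.

\section{Results}

\subsection{Identifiability of the Rate Matrix}

We repeatedly use a consequence of Jensen's inequality. If $D\geq0$ is a random
variable and $0<\lambda<\mu$, then
\begin{equation}\label{eq:jensen}
  \tfrac1\lambda\log\E e^{-\lambda D}\le\tfrac1\mu\log\E e^{-\mu D},
\end{equation}
with equality if and only if $D$ is almost surely constant. Say that a tree
mixture has a \emph{constant pair} if the distance between some two taxa is almost
surely equal to a positive constant. Every mixture of trees displayed by a
tree-child network has one, namely $o$ and any leaf in $C_0$.

\begin{lemma}\label{lem:Q}
Suppose that $\nu$ and $\nu'$ each have a constant pair, not necessarily the same
one. If $p(Q,\nu)$ and $p(Q',\nu')$ have the same 2-taxon marginals, then $Q=Q'$.
\end{lemma}

\begin{proof}
The two stationary distributions agree. Comparing the transition matrices between
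the taxa of each constant pair gives
\[
  e^{LQ}=\E e^{D'Q'}\qquad\text{and}\qquad e^{L'Q'}=\E e^{DQ},
\]
for constants $L,L'>0$ and random variables $D,D'\ge0$. By the first equation,
every eigenvector of $Q'$ is an eigenvector of $Q$. For an eigenvector orthogonal
to the constants, the eigenvalues $\lambda$ of $-Q$ and $\lambda'$ of $-Q'$ are
positive and satisfy
\[
  L\lambda=-\log\E e^{-\lambda'D'},\qquad L'\lambda'=-\log\E e^{-\lambda D}.
\]
Take two such eigenvectors with $\lambda_1'\le\lambda_2'$. The first relation and
\eqref{eq:jensen} give $\lambda_1\le\lambda_2$ and
$\lambda_1/\lambda_1'\ge\lambda_2/\lambda_2'$. The second then gives
$\lambda_1'/\lambda_1\ge\lambda_2'/\lambda_2$. So all these ratios are equal, and
$Q$ is a multiple of $Q'$. Our scaling forces $Q=Q'$.
\end{proof}

\subsection{The 3-Leaf Triangle Networks}

In this subsection only, we follow \citet{currie} and specify no outgroup. Let
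$\N_i$ be the semi-directed triangle network with hybrid leaf $i\in\{1,2,3\}$. In
$\N_1$ the pendant edges have lengths $t_1,t_2,t_3$. The hybrid edges from the
neighbors of leaves 2 and 3 have lengths $t_4$ and $t_6$, and the remaining edge
has length $t_5$. All six lengths are positive. The two displayed trees have legs
\begin{equation}\label{eq:legs}
  (t_1+t_4,\ t_2,\ t_3+t_5)\qquad\text{and}\qquad(t_1+t_6,\ t_2+t_5,\ t_3).
\end{equation}

\begin{theorem}[Orienting a triangle]\label{thm:triangle}
Let $p$ arise on $\N_1$ from a rate matrix $Q$ that is not equal-input. Then $p$
also arises on $\N_2$, for some rate matrix and numerical parameters, if and only
if $t_6=t_4+t_5$. Similarly, it arises on $\N_3$ if and only if $t_4=t_6+t_5$. If
$Q$ is equal-input, then a nonempty open set of parameters for $\N_1$ gives
distributions that also arise on $\N_2$.
\end{theorem}

\begin{proof}
Suppose that $Q$ is not equal-input and $p$ arises on $\N_2$. By
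Lemma~\ref{lem:Q} the rate matrix is the same. On $\N_2$ the distance $D(1,3)$ is
constant. By \eqref{eq:pair} and the equality case of \eqref{eq:jensen}, it is
constant on $\N_1$ too, and \eqref{eq:legs} gives $t_6=t_4+t_5$. Conversely, if
$t_6=t_4+t_5$, the two vectors in \eqref{eq:legs} differ by $(t_5,t_5,-t_5)$. The
same two trees are then displayed by $\N_2$ with pendant lengths
$(t_1+t_4,t_2/2,t_3)$, hybrid edges of lengths $t_2/2$ and $t_2/2+t_5$, and
remaining edge of length $t_5$. The case of $\N_3$ is symmetric.

If $-Q$ has the single positive eigenvalue $\lambda$, then by \eqref{eq:triple}
the distribution is determined by the expectations of $e^{-\lambda(U_i+U_j)}$ and
$e^{-\lambda(U_1+U_2+U_3)}$. After rescaling lengths, these are the four
Jukes-Cantor coordinates of \citet{currie}. In those coordinates the models on
$\N_1$ and $\N_2$ meet in a nonempty open set \citep[Lemma~3.4]{currie}, and its
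preimage is the required set of parameters.
\end{proof}

The condition $t_6=t_4+t_5$ says that the triangle, rooted at leaf 3, is
clock-like. It holds in the ghost-lineage scenario of
\citet[Theorem~3.7]{currie}. Outside the equal-input family, it and its mirror
image are thus the only obstructions to orienting a triangle.

\subsection{A Linear Description of the Displayed Trees}

We now state our main result.

\begin{theorem}[Linear certificate]\label{thm:certificate}
Let $Q$ be regular, and let $\N$ be an almost normal network, for example any
normal network. There is a linear form $\Phi$, involving only marginals on at most
three taxa, such that
\[
  \Phi(p_T)\ge0\quad\text{for every metric tree $T$ on $\X$,}
\]
with equality if and only if $T\in\T(\N)$.
\end{theorem}

The proof is in Appendix~\ref{app:certificate}. The form $\Phi$ is explicit. It
depends on $Q$ and on the topology and edge lengths of $\N$, but not on the
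inheritance probabilities. Geometrically, the $2^m$ displayed trees span an exposed
face of the convex hull of all tree distributions.

For galled networks a second argument needs less of $Q$ and nothing of the edge
lengths, but it uses the full distribution.

\begin{theorem}\label{thm:galled}
Let $Q$ be ample and let $\N$ be galled and tree-child. If $\nu$ is supported on
$\T(\N)$ and $\nu'$ is any tree mixture with $p(Q,\nu')=p(Q,\nu)$, then $\nu'$ is
supported on $\T(\N)$.
\end{theorem}

This is proved in Appendix~\ref{app:galled}. We call the pair $(Q,\N)$
\emph{admissible} if it satisfies the hypotheses of
Theorem~\ref{thm:certificate} or of Theorem~\ref{thm:galled}.

\subsection{Model Intersections and Identifiability}

To pass from the support of a mixture to its weights we use the next lemma, which
is proved in Appendix~\ref{app:generic}.

\begin{lemma}\label{lem:independent}
Fix a rate matrix and a tree-child topology. For all edge lengths outside a set of
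measure zero, the distributions $p_{T_\sigma}$ are linearly independent.
\end{lemma}

\begin{theorem}[Identifiability among all tree mixtures]\label{thm:rigid}
Let $(Q,\N)$ be admissible, and let $\nu$ be any probability distribution on
$\T(\N)$, such as $\nu_\N$. Suppose that $p(Q',\nu')=p(Q,\nu)$ for a rate matrix
$Q'$ and a tree mixture $\nu'$, and that either $Q'=Q$ or $\nu'$ has a constant
pair. Then $Q'=Q$ and $\nu'$ is supported on $\T(\N)$. If the edge lengths of $\N$
avoid the null set of Lemma~\ref{lem:independent}, then $\nu'=\nu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Q}, $Q'=Q$ in either case. In the setting of
Theorem~\ref{thm:certificate},
\[
  \int\Phi(p_T)\,d\nu'(T)=\Phi(p(Q,\nu))=0.
\]
The integrand is nonnegative and vanishes only on $\T(\N)$, so $\nu'$ is supported
there. The other setting is Theorem~\ref{thm:galled}. The last assertion follows
from Lemma~\ref{lem:independent}.
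\end{proof}

It remains to recover a network from its displayed trees. For normal topologies
this is due to \citet{willson11}. For networks with edge lengths it was done by
\citet{pardi}, up to their canonical form, when no two paths with the same ends
are equally long. That condition fails under a molecular clock, so we need the
following version, proved in Appendix~\ref{app:trees}.

\begin{lemma}\label{lem:trees}
Let $\N$ and $\N'$ be tree-child networks in standard form, with the same taxa and
outgroup. If $\T(\N)=\T(\N')$, then the topology and edge lengths of $\N'$ are
obtained from those of $\N$ by flipping a set of clock-like triangles.
\end{lemma}

\begin{theorem}[Identifiability of networks]\label{thm:identifiable}
Let $(Q,\N)$ and $(Q',\N')$ be admissible, with the same taxa and outgroup. Then
$p(Q,\nu_\N)=p(Q',\nu_{\N'})$ if and only if $Q=Q'$ and the two networks, with
their edge lengths and inheritance probabilities, differ only by sliding hybrid
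nodes and flipping clock-like triangles. If $Q$ is regular and both networks are
almost normal, equality of the marginals on at most three taxa suffices.
\end{theorem}

\begin{proof}
The two moves preserve $\nu_\N$, which gives one direction. For the other,
Lemma~\ref{lem:Q} gives $Q=Q'$. Applying Theorem~\ref{thm:rigid} in both directions
gives $\T(\N)=\T(\N')$. By Lemma~\ref{lem:trees}, after slides and flips we may
assume that $\N$ has the topology and edge lengths of $\N'$.

Suppose that the inheritance probabilities differ, and let $r_i$ be the first
hybrid node at which they do. Let $\nu^b$ and $\nu^c$ be the laws of $T|Y_i$
conditional on retaining $(b_i,r_i)$ and $(c_i,r_i)$ respectively. These laws are
the same for both networks. Two different convex combinations of $p(Q,\nu^b)$ and
$p(Q,\nu^c)$ agree, so $p(Q,\nu^b)=p(Q,\nu^c)$. Now delete from $\N'$ the
components after $C_i$ and the edge $(c_i,r_i)$, and suppress nodes of degree two.
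The resulting network is still admissible, since nothing has changed among the
ancestors of the remaining hybrid nodes except for these suppressions. It displays
the trees of $\nu^b$ and, by (T3), none of those of $\nu^c$. This contradicts
Theorem~\ref{thm:rigid}.

In the almost normal case, every step uses only Lemma~\ref{lem:Q} and forms
$\Phi$, and hence only marginals on at most three taxa.
\end{proof}

Normal networks have no triangles. Under a regular rate matrix, therefore, two
distinct normal topologies with the same outgroup never produce the same
site-pattern distribution.

\subsection{Implications for Inference}

The certificate also controls approximate fits. Let $\rho(T)$ be the Euclidean
distance from the vector of pairwise distances of $T$ to the nearest such vector
of a tree in $\T(\N)$.

\begin{corollary}\label{cor:stable}
Let $Q$ be regular, let $\N$ be almost normal, and let $R>0$. There is a constant
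$K=K(Q,\N,R)$ such that every mixture $\nu'$ of trees of diameter at most $R$
satisfies
\[
  \int\rho(T)^2\,d\nu'(T)\le K\,\big\|p(Q,\nu')-p(Q,\nu_\N)\big\|_1 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:certificate}. Suppose that $Q$ is known and that
$R$ bounds the diameters of the displayed trees. Given $k$ independent sites,
choose any mixture of trees of diameter at most $R$ that best fits the empirical
frequencies in $\|\cdot\|_1$. Its site-pattern distribution is at expected distance
$O(k^{-1/2})$ from the true one. Its trees are therefore at root mean square
distance $O(k^{-1/4})$ from $\T(\N)$, although the fit assumes nothing about the
number or arrangement of reticulations.

These are statements about what is possible with enough data. Consider the
\emph{Melinaea} triangle examined by \citet{currie}, which cannot be oriented under
the Jukes-Cantor model. It has $|t_4-t_6|=0.00119$ and $t_5=0.00303$, so by
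Theorem~\ref{thm:triangle} its hybrid is identifiable under every rate matrix that
is not equal-input. However, the gap in \eqref{eq:jensen} is approximately
$\frac12(\mu-\lambda)\operatorname{Var}D$, and here every pair has
$\operatorname{Var}D<4\times10^{-6}$. For such short branches the signal is very
faint.

\section{Discussion}

Under the Jukes-Cantor model, site patterns lose information about the displayed
trees of a network with one reticulation and three taxa. We have shown that under
almost every GTR model this loss does not occur for normal or galled tree-child
networks of any size. Among such networks, two have the same site-pattern
distribution exactly when they have the same distribution of displayed metric
trees. Moreover, no mixture involving other trees can produce that distribution
with the same rate matrix. The proofs use inequalities rather than invariants,
which is what allows the competitor to have arbitrarily many parameters.

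For triangles the outcome has two sides. The age threshold of \citet{currie}
belongs to the equal-input models. Their ghost-lineage obstruction belongs to the
displayed trees themselves, and no substitution model removes it. Under a strict
molecular clock every triangle in a network with an outgroup is clock-like, so its
hybrid is determined only up to a choice between two sister lineages.

Our results have three main limitations. First, they do not cover all tree-child
networks. If a shortcut bypasses another hybrid node, the median used in our proof
can take many positions, and we have not found a certificate. Second, for normal
networks that are not galled we need a regular matrix. This excludes the HKY and
Kimura models, in which some triple products vanish. Third, the true process has
one rate matrix, no rate variation and no coalescence, although the competitor may
have the last two. Whether similar certificates exist when the true process has
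gamma-distributed rates seems to us the most useful question to take up next.

\appendix

\section{Proof of Theorem~\ref{thm:certificate}}\label{app:certificate}

A \emph{clause} is a condition on a metric tree of one of two forms:
\begin{itemize}
\item ``$D(x,y)=a$'', for two taxa $x,y$ and a real number $a$;
\item ``$U_x=a$ or $U_y=a'$'', for two legs of a triple of taxa $x,y,z$ and real
numbers $a,a'$.
\end{itemize}
We first show that every clause has a linear certificate, and then that $\T(\N)$
is defined by finitely many clauses. The sum of their certificates is the form
$\Phi$ of Theorem~\ref{thm:certificate}.

\begin{lemma}\label{lem:clause}
Let $Q$ be regular. For every clause there is a linear form in the marginal on its
taxa that is nonnegative at every $p_T$ and vanishes exactly when $T$ satisfies
the clause.
\end{lemma}

\begin{proof}
For real $a$, put
\[
  \psi_a(t)=(\lambda_3-\lambda_2)e^{-\lambda_1(t-a)}
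  -(\lambda_3-\lambda_1)e^{-\lambda_2(t-a)}
  +(\lambda_2-\lambda_1)e^{-\lambda_3(t-a)}.
\]
Then $\psi_a(a)=0$. For $t\ne a$ the function $\lambda\mapsto e^{-\lambda(t-a)}$ is
strictly convex, so $\psi_a(t)>0$. By \eqref{eq:pair}, $\psi_a(D(x,y))$ is a linear
form in $p_T$. This handles clauses of the first form. For the second, take
\[
  \psi_a(U_x)\,\psi_{a'}(U_y)\,e^{-\lambda_1U_z}.
\]
This function is nonnegative and has the required zero set. It is a linear
combination of the nine functions $e^{-\lambda_iU_x-\lambda_jU_y-\lambda_1U_z}$.
Each of them is a linear form in $p_T$ by \eqref{eq:triple}, because
$\langle u_iu_ju_1\rangle\ne0$.
\end{proof}

\begin{lemma}\label{lem:define}
If $\N$ is almost normal, there is a finite set of clauses whose common solutions
are exactly the trees in $\T(\N)$.
\end{lemma}

\begin{proof}
For any two taxa $x,x'$ in the same component, we include the clause
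\begin{equation}\label{eq:c0}
  D(x,x')=d(x,x').
\end{equation}
Every displayed tree satisfies it. Next fix $i\ge1$, and write $r,b,c$ for
$r_i,b_i,c_i$. If one parent is an ancestor of the other, let $b$ be the ancestor.
For $x\in\X_i$, put
\[
  H_b(x)=\ell(b,r)+d(r,x),\qquad H_c(x)=\ell(c,r)+d(r,x).
\]
Choose a tree path from $c$ to a leaf $z$. We choose a further taxon $y\in Y_{i-1}$
and add clauses on the triple $x,y,z$ for each $x\in\X_i$, according to three
cases.

\smallskip\noindent\emph{Case 1: $b$ is not an ancestor of $c$.}
Choose a tree path from $b$ to a leaf $y$. Every ancestor of $z$ either lies on
the tree path from $c$ to $z$ or is an ancestor of $c$. Since neither of $b,c$ is
an ancestor of the other, $z$ is not below $b$. Likewise $y$ is not below $c$. So
in every displayed tree, the path from $y$ to $z$ passes through $b$ at distance
$t=d(b,y)$ from $y$, and through $c$ at distance $t'=d(c,z)$ from $z$. The median
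of $x,y,z$ is $b$ or $c$ according to the switching at $r$. Hence every displayed
tree satisfies
\begin{equation}\label{eq:c1}
\begin{gathered}
  U_y=t\ \text{ or }\ U_z=t',\\
  U_y=t\ \text{ or }\ U_x=H_c(x),\qquad\qquad U_z=t'\ \text{ or }\ U_x=H_b(x).
\end{gathered}
\end{equation}
We include these three clauses.

\smallskip\noindent\emph{Case 2: $(b,r)$ is a shortcut and $b\in C_0$.}
Take $y=o$. There is a tree path from $o$ through $b$ and $c$ to $z$. With
$t=d(b,y)$ and $t'=d(c,z)$, every displayed tree again satisfies \eqref{eq:c1}, and
we include these clauses.

\smallskip\noindent\emph{Case 3: $(b,r)$ is a shortcut and $b\notin C_0$.}
Take $y=o$. There is a tree path from $b$ through $c$ to $z$. So in every
displayed tree, the path from $z$ to $y$ passes through $c$ and $b$, at distances
$t'=d(c,z)$ and $t=d(b,z)>t'$ from $z$. Every displayed tree satisfies
\begin{equation}\label{eq:c2}
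  U_z=t\ \text{ or }\ U_x=H_c(x),\qquad\qquad U_z=t'\ \text{ or }\ U_x=H_b(x),
\end{equation}
and we include these two clauses. Here $H_b(x)\ne H_c(x)$, because $\N$ is almost
normal.

\smallskip
Now let $T$ be any metric tree satisfying all the clauses. We show by induction on
$i$ that $T|Y_i=T_\sigma|Y_i$ for some switching $\sigma$. For $i=0$ this is
\eqref{eq:c0}. Suppose that $T|Y_{i-1}=T_\sigma|Y_{i-1}$. By (T3), $b$ and $c$ are
distinct points of degree two in this tree. Both lie on the path from $y$ to $z$.

\claim{1} Each $x\in\X_i$ joins $T|Y_{i-1}$ either at $b$ by a path of length
$H_b(x)$, or at $c$ by a path of length $H_c(x)$.

\claimproof In Cases 1 and 2, the equation $U_y=t$ says that the median of $x,y,z$
is $b$, and $U_z=t'$ says that it is $c$. These cannot both hold. By the first
clause in \eqref{eq:c1} exactly one does, and the other two clauses then give the
value of $U_x$. In Case 3, since $t\neq t'$ and $H_b(x)\ne H_c(x)$, the only
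solutions of \eqref{eq:c2} are $(U_z,U_x)=(t,H_b(x))$ and $(U_z,U_x)=(t',H_c(x))$.

In every case, then, $x$ joins the path from $y$ to $z$ at $b$ or at $c$, at the
stated distance. No other branch of $T|Y_{i-1}$ leaves the path at these points,
so this is also where $x$ joins $T|Y_{i-1}$.

\claim{2} All taxa in $\X_i$ join $T|Y_{i-1}$ at the same point.

\claimproof If $x$ joined at $b$ and $x'$ at $c$, then
$D(x,x')>H_b(x)+H_c(x')\ge d(x,x')$, contrary to \eqref{eq:c0}.

\medskip
Change $\sigma$ at $r$, if necessary, so that it retains the edge from this common
point. By Claim 1, the trees $T$ and $T_\sigma$ have the same distances between
$\X_i$ and $Y_{i-1}$. By \eqref{eq:c0}, they have the same distances within
$\X_i$. Thus $T|Y_i=T_\sigma|Y_i$.
\end{proof}

This completes the proof of Theorem~\ref{thm:certificate}.

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
It suffices to find $\varepsilon>0$ with $\Phi(p_T)\ge\varepsilon\rho(T)^2$ for all
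trees of diameter at most $R$. The result then follows by integrating against
$\nu'$, since $\Phi$ is linear and vanishes at $p(Q,\nu_\N)$. These trees form a
compact set, on which $\Phi(p_T)$ is continuous and is positive off $\T(\N)$. So
we need only prove the inequality near each $T_\sigma$.

The tree $T_\sigma$ is binary with positive edge lengths. Nearby trees therefore
have the same topology, and their distances and legs are linear in their edge
lengths. For $x\in\X_i$ with $i\geq1$, consider the two equations that give the
position of the median and the length $U_x$ in $T_\sigma$. Inspection of
\eqref{eq:c1} and \eqref{eq:c2} shows that each of them occurs in a clause whose
other alternative fails at $T_\sigma$. Also
$\psi_a''(a)=(\lambda_3-\lambda_2)(\lambda_3-\lambda_1)(\lambda_2-\lambda_1)>0$.
Hence near $T_\sigma$, the value $\Phi(p_T)$ is at least a positive multiple of the
sum of the squared errors in these equations and in \eqref{eq:c0}.

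Together these affine equations imply all the clauses. By Lemma~\ref{lem:define},
$T_\sigma$ is an isolated solution, so the system has full rank in the edge
lengths. The sum of squared errors is thus at least a positive multiple of
$\rho(T)^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:galled}}\label{app:galled}

We use induction on the number of hybrid nodes. Let $T$ have law $\nu'$. All
statements about $T$ are meant almost surely. Let $\alpha$ and $f$ be as in the
definition of an ample matrix.

An equal-input matrix has $B_f\subseteq\{0,\pm\alpha\}$, so $-Q$ has two distinct
positive eigenvalues. By \eqref{eq:pair} and \eqref{eq:jensen}, a distance that is
constant under $\nu$ has the same constant value under $\nu'$. Hence $T|\X_0=C_0$.
This proves the theorem when there are no hybrid nodes.

Let $r$ be a hybrid node with parents $b,c\in C_0$, and let $A$ be the set of taxa
below $r$. Because $\N$ is galled, every directed path from $o$ to $A$ passes
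through $r$. As $r$ varies, the sets $A$ partition $\X\setminus\X_0$. Choose
$y,z\in\X_0$ so that the path from $y$ to $z$ passes through $b$ and then $c$.

\claim{1} Each $x\in A$ joins $T|\X_0$ at $b$ or at $c$.

\claimproof In the triple $x,y,z$, the sum $U_y+U_z=d(y,z)$ is constant under both
mixtures. So by \eqref{eq:triple}, the expectation of
$e^{-\alpha U_x}e^{-\omega U_y}$ is the same under both, for every $\omega\in B_f$.
Choose five elements of $B_f$. Some nonzero combination $\chi(t)$ of the
corresponding functions $e^{-\omega t}$ vanishes, together with its derivative, at
$d(y,b)$ and at $d(y,c)$. A nonzero combination of five distinct real exponentials
has at most four real zeros, counted with multiplicity. Hence we may take $\chi$ to
be positive everywhere else.

The expectation of $e^{-\alpha U_x}\chi(U_y)$ is zero under $\nu$, and so it is
zero under $\nu'$. Thus the median is $b$ or $c$. Both have degree two in $C_0$,
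and the claim follows.

\medskip
Under either mixture, the law of $(X_y,X_z,X_A)$ is obtained from that of
$(X_b,X_c,X_A)$ by applying the invertible matrices $e^{d(y,b)Q}$ and
$e^{d(z,c)Q}$ to the first two coordinates. So $(X_b,X_c,X_A)$ has the same law
under both. Let $J(s,s')>0$ be the joint distribution of $(X_b,X_c)$ given the
tree; it is the same for every tree. For functions $g,h$ on the states, put
\[
  W_{g,h}=\frac{\pi_{X_b}\,g(X_b)\,\pi_{X_c}\,h(X_c)}{J(X_b,X_c)}.
\]
Then for all functions $g',h'$,
\begin{equation}\label{eq:W}
  \E\big[W_{g,h}\,g'(X_b)h'(X_c)\mid T\big]=\langle gg'\rangle\langle hh'\rangle .
\end{equation}

\claim{2} All taxa in $A$ join $T|\X_0$ at the same point.

\claimproof Take distinct $x,x'\in A$, and consider
$\E[W_{f,f}f(X_x)f(X_{x'})\mid T]$. If $x$ and $x'$ join at the same point, this is
zero by \eqref{eq:W}, because $\langle f\rangle=0$. If they join at different
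points, by paths of lengths $H$ and $H'$, it equals
$e^{-\alpha(H+H')}\langle f^2\rangle^2>0$. Its mean is zero under $\nu$, and hence
under $\nu'$.

\medskip
Let $v\in\{b,c\}$ be this random point, and put $M=\max\{\ell(b,r),\ell(c,r)\}$.
Form a tree $T^*$ on $A\cup\{*\}$ from the subtree spanned by $A$ and $v$, by
attaching a new taxon $*$ to $v$ with an edge of length $M-\ell(v,r)$. The same
construction applies under $\nu$.

\claim{3} The mixture of the trees $T^*$ has the same site-pattern distribution
under $\nu$ and $\nu'$.

\claimproof It suffices to compare $\E[g(X_*)F(X_A)]$ for arbitrary $F$ and
$g\in V_\gamma$. If $\gamma=0$, this depends only on the marginal on $A$. If
$\gamma>0$, then $\langle g\rangle=0$, and \eqref{eq:W} gives
\begin{align*}
  \E[W_{g,1}F(X_A)]&=\E[\mathbf 1_{v=b}\,g(X_b)F(X_A)],\\
  \E[W_{1,g}F(X_A)]&=\E[\mathbf 1_{v=c}\,g(X_c)F(X_A)].
\end{align*}
Therefore
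\[
  \E[g(X_*)F(X_A)]=e^{-\gamma(M-\ell(b,r))}\E[W_{g,1}F(X_A)]
  +e^{-\gamma(M-\ell(c,r))}\E[W_{1,g}F(X_A)].
\]
The right-hand side depends only on the law of $(X_b,X_c,X_A)$, which proves the
claim.

\medskip
Let $\N^*$ be the part of $\N$ below $r$, with $r$ relabeled as the outgroup $*$
and its outgoing edge lengthened by $M$. This network is galled and tree-child, and
it has fewer hybrid nodes than $\N$. Under $\nu$ we have $T^*\in\T(\N^*)$. By
Claim 3 and induction, the same holds under $\nu'$.

Thus in $T$ each set $A$ hangs from $b$ or from $c$ exactly as it does under some
switching of $r$ and the hybrid nodes below it. Different sets $A$ hang from
different points of $C_0$. Combining these switchings shows that $T\in\T(\N)$.
\qed

\section{Proof of Lemma~\ref{lem:trees}}\label{app:trees}

We use induction on the number of nodes of $\N$, reducing cherries and reticulated
cherries as in \citet{bordewich}. All trees are rooted at $o$, and we write $\T$
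for the common set of displayed trees. If there is only one leaf, then by (T1) and
(T2) both networks are the same single edge.

Otherwise, choose a tree node $b$ of $\N$ with no tree node below it. One child of
$b$ is a leaf $y$. The other is either a leaf $x$ or a hybrid node $r$ whose child
is a leaf $x$. Let $\mathcal E\subseteq\T$ be the set of trees in which the pendant
edge of $y$ is as short as possible. If $x$ is a child of $b$, then
$\mathcal E=\T$. Otherwise $\mathcal E$ consists of the trees whose switching
retains $(b,r)$. In every tree of $\mathcal E$ the leaves $x$ and $y$ are siblings,
with the same two pendant lengths.

\claim{1} If the parent of $y$ in $\N'$ is a tree node, the lemma holds for $\N$
and $\N'$.

\claimproof Let $u$ be this parent and $v$ its other child. In terms of $\N'$, the
set $\mathcal E$ consists of the trees whose switching retains $(u,v)$. Any leaf
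below $v$ in $\N'$ is below $v$ in one of these trees, so $x$ is the only such
leaf. By (T1) and (T2), either $v=x$ or $v$ is a hybrid node with child $x$. The
first happens exactly when $\mathcal E=\T$. So the two networks have the same
configuration at $x$ and $y$. The lengths from the parent of $y$ to $x$ and to $y$
also agree, since they can be read from any tree in $\mathcal E$.

If $\mathcal E=\T$, delete $x$ and $y$ from both networks and regard their parent
as a new leaf. Otherwise, delete from both the hybrid edge leaving the parent of
$y$, and suppress its ends; both reduced networks then display
$\T\setminus\mathcal E$. In either case we obtain smaller tree-child networks in
standard form with the same displayed trees. By induction they differ by flips.

We recover $\N$ and $\N'$ from them by the same operation on pendant edges, where
the position of a restored hybrid node is fixed by the standard form. Triangles
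contain no pendant edges, so the same flips take $\N$ to $\N'$.

\claim{2} If the parent of $y$ in $\N'$ is a hybrid node, then the parent of $x$ in
$\N'$ is a tree node, and in $\N$ the parent of $x$ is a hybrid node $r$ that lies
with $b$ in a clock-like triangle.

\claimproof Let $r'$ be the parent of $y$ in $\N'$, and let $b',c'$ be its parents,
with $\ell(b',r')\le\ell(c',r')$. The trees retaining $(b',r')$ lie in
$\mathcal E$, so every tree path from $b'$ to a leaf ends at $x$. In particular the
parent of $x$ in $\N'$ is a tree node.

If $\ell(b',r')=\ell(c',r')$, the same would hold for $c'$. The pendant length of
$x$ would then take the two different values $d(b',x)$ and $d(c',x)$ on
$\mathcal E$, which is impossible. So $\mathcal E$ is exactly the set of trees
retaining $(b',r')$. Hence $\mathcal E\neq\T$, and the parent of $x$ in $\N$ is a
hybrid node $r$. Let $c$ be its other parent.

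By (T4), changing the switching of $\N'$ at $r'$ is a bijection from $\mathcal E$
to $\T\setminus\mathcal E$. It preserves the restriction to $\X\setminus\{y\}$.
Therefore
\begin{equation}\label{eq:sums}
  \sum_{T\in\mathcal E}G(T)=\sum_{T\in\T\setminus\mathcal E}G(T)
\end{equation}
for every function $G$ of that restriction. We now work in $\N$. For a leaf
$z\ne x,y$, let $U_z$ be its leg in the triple $x,z,o$.

Suppose that a tree path from $c$ ends at a leaf $z\ne y$. Note that $z\neq x$.
Outside $\mathcal E$ the median of $x,z,o$ is $c$, so $U_z=d(c,z)$. In the trees of
$\mathcal E$ the point $c$ has degree two, so $U_z\ne d(c,z)$. This contradicts
\eqref{eq:sums}. Hence the only tree path from $c$ to a leaf ends at $y$, and it
passes through $b$.

Suppose that this path has a node $a$ strictly between $c$ and $b$. The other child
of $a$ is then a hybrid node different from $r$. Choose a tree path from that
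hybrid node to a leaf $z$, so that $z\ne x,y$. Changing a switching from $(c,r)$ to
$(b,r)$ adds the segment from $b$ to $c$ to the path from $x$ to $o$, and it leaves
the path from $z$ to $o$ unchanged. So this change never increases $U_z$, and it
strictly decreases $U_z$ when the hybrid edge leaving $a$ is retained. This again
contradicts \eqref{eq:sums}.

Thus $c$ is the parent of $b$. Taking $G=D(x,o)$ in \eqref{eq:sums} gives
$\ell(c,r)=\ell(c,b)+\ell(b,r)$, which proves the claim.

\medskip
In the situation of Claim 2, flip this triangle of $\N$. The node $r$ becomes a
tree node with leaf child $x$ and no tree node below it. Since the parent of $x$ in
$\N'$ is a tree node, Claim 1 now applies with $x$ and $y$ exchanged.
\qed

\section{The Genericity Statements}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix $\pi$, and let $V$ be the space of functions with $\langle f\rangle=0$. Before
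scaling, the rate matrices with positive off-diagonal entries form an open set of
self-adjoint operators on $V$. Every such operator is given by an orthonormal basis
$u_1,\dots,u_{\kappa-1}$ of $V$ and a list of eigenvalues. This parameterization is
smooth and its domain has the same dimension as its range, so it sends null sets
to null sets.

Repeated eigenvalues occur on a null set. Each $\langle u_iu_ju_k\rangle$ is an
analytic function on the manifold of orthonormal bases, whose two connected
components are exchanged by changing the sign of one vector. So it suffices to show
that each product is nonzero for some basis. There are three patterns of indices.

If all indices are equal, take the centered indicator of a state $s$ with
$\pi_s\ne1/2$. Its third moment is $\pi_s(1-\pi_s)(1-2\pi_s)\neq0$. For the other
patterns, choose four states $1,2,3,4$. Let $v_1,v_2\in V$ be unit vectors
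supported on $\{1,2\}$ and $\{3,4\}$ respectively. Let $v_3\in V$ be the unit vector
that is a positive constant on $\{1,2\}$, a negative constant on $\{3,4\}$, and zero
elsewhere. These three vectors are orthonormal, and
$\langle v_1^2v_3\rangle>0>\langle v_2^2v_3\rangle$. This covers two equal indices.
For three distinct indices, the orthonormal vectors $(v_1+v_2)/\sqrt2$,
$(v_1-v_2)/\sqrt2$ and $v_3$ have triple product
$\frac12(\langle v_1^2v_3\rangle-\langle v_2^2v_3\rangle)>0$.

If $Q$ is regular, then $B_{u_1}$ contains $0$, $\pm(\lambda_2-\lambda_1)$ and
$\pm(\lambda_3-\lambda_1)$. So $Q$ is ample.

For an HKY or TN93 matrix, write $Q_{ss'}=\tau\pi_{s'}$ for transversions and
$Q_{ss'}=\tau'\pi_{s'}$ for transitions between purines, where $\tau'>\tau$. Put
$\pi_R=\pi_{\mathtt A}+\pi_{\mathtt G}$. A nonzero $f\in V$ supported on the purines
has eigenvalue $\alpha=\pi_R\tau'+(1-\pi_R)\tau>\tau$. The centered indicator $g$ of
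the purines has eigenvalue $\tau$. Both $\langle f^2\rangle$ and
$\langle f^2g\rangle$ are nonzero, and so is $\langle f^3\rangle$ when
$\pi_{\mathtt A}\ne\pi_{\mathtt G}$. Hence $B_f$ contains the five numbers
$\pm\alpha$, $\pm(\alpha-\tau)$ and $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:independent}]
Choose a taxon $w_i$ in each component $C_i$. For $i\ge1$, let $j(i)<i$ be the index
of the component containing $b_i$. Identify a switching with the set
$S\subseteq\{1,\dots,m\}$ of indices $i$ for which it retains $(c_i,r_i)$. For
$I\subseteq\{1,\dots,m\}$, let $M_{I,S}$ be the probability under $p_{T_S}$ that
$X_{w_i}\ne X_{w_{j(i)}}$ for all $i\in I$. The determinant of the square matrix $M$
is an analytic function of the edge lengths. It suffices to show that it is not
identically zero.

Let the lengths of the edges $(c_i,r_i)$ tend to infinity, and let all other lengths
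tend to zero. In the limit the state is constant on each component. The component
$C_i$ copies the state of $C_{j(i)}$ if $i\notin S$, and it draws a new state from
$\pi$ if $i\in S$. So the limit of $M_{I,S}$ is zero unless $I\subseteq S$, and it
is positive when $I=S$. The limiting matrix is triangular with positive diagonal.
\end{proof}

\end{document}
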